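# Width Lower Bounds for Training with Spherical Losses and Very Large Sparse Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that predicts one of $D$ classes from a last hidden layer of width $d$ normally spends $O(Dd)$ operations per example on its output layer. Vincent, de Brébisson and Bouthillier reduced this to $O(d^2)$, with exact gradients, for the *spherical* losses. They asked whether giving up the softmax has a price. We show that the price can exceed the whole speedup.

Our example has $D/2$ pairs of classes whose labels are sometimes swapped, and a freely trainable hidden vector for each input. At width 2, every model close enough to the optimal softmax risk classifies all inputs correctly. Now take any loss that depends only on the output norm and the target score, and is strictly monotone in that score or its magnitude. Without an output bias, every global minimizer separates at most $d-1$ pairs. The least width at which such a minimizer can classify all inputs correctly is exactly $D/2+1$.

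We also treat two larger families of losses that do not depend on the class index. Bounded losses computed from the target's weights and the first two moments of the output weights need width $\Omega(D)$ before their near-minimizers separate a constant fraction of the pairs with constant margin. If any updatable $b$-bit summary replaces the moments, global minimizers separate at most $b$ pairs, and this is tight.

## 1 Introduction

Language models and recommender systems choose among a very large number $D$ of outputs, while each training target names only a few of them. With a last hidden layer of width $d$, a gradient step on the output matrix $W$ takes $O(Dd)$ operations. Vincent, de Brébisson and Bouthillier [1] take the same step in $O(d^2)$ operations, by storing $W$ in factored form and maintaining $Q=W^TW$. The loss must see the output $o$ only through the target scores and $\|o\|^2$, to which [2] adds $\sum_c o_c$. Such losses are called *spherical*, and the log-softmax is not among them.

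The resulting speedup of $D/4d$ compares two algorithms for one loss at one width. Whether the change of loss harms what is learned was left open in [1]. Other work bears on this question in two ways:

- *Searches within the family.* The spherical and Taylor softmax do well with ten classes but fall behind the softmax with many, for reasons left unresolved in [3]. The Z-loss [4] narrows the gap experimentally.
- *Analyses of width.* Minimizers have been described for squared error at every width [5], for a broad class of losses when $d>D$ [6], and for a low-temperature softmax when $d\ll D$ [7], all with clean labels. Lower bounds such as [8, 9] limit what a narrow model can represent, whichever loss trains it.

None of this excludes a well-designed spherical loss that matches the softmax at small width. We give what are, to our knowledge, the first width lower bounds that hold across the family. They use one simple task, in which classes come in groups of near-synonyms.

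Theorem 1 is an exact bound for pairs, for the monotone members of the family as defined in [1]. Theorems 2 and 3 extend it, with stated exceptions, to larger groups and to second-order stationary points. Theorem 4 requires a margin, and covers every loss computable from the bookkeeping of [2]. Theorem 5 allows any updatable bookkeeping that ignores class indices.

A surrogate loss can fail on a model class that contains a perfect classifier, as studied by Long and Servedio [10]. Here the failure is forced by the property that makes the loss cheap to compute.

## 2 The problem

### 2.1 Problem definition and setup

Fix $m\ge2$ dividing $D$ and a noise rate $0<\nu<1/m$. Put $\rho=1-(m-1)\nu>\nu$. The classes are partitioned into $k=D/m$ *groups* of size $m$, called *pairs* when $m=2$. There is one input, or *context*, for each class.

To draw an example, pick a context $x$ uniformly. Its label is $x$ with probability $\rho$, and each other member of its group with probability $\nu$. We write $P(c\mid x)$ for this distribution. The matrix $P$ is symmetric, and its rows and columns sum to 1.

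**Mathematical notation:** Vectors are columns, and $w_c\in\mathbb R^d$ is row $c$ of $W$. We put $Q=\sum_c w_cw_c^T$ and $\bar w=\sum_c w_c$. The rows of group $j$ form the matrix $W_j$, and $A_j=W_j^TW_j$. The symbol $\preceq$ is the positive semidefinite order.

**Network architecture:** A *model* consists of $W$ and a feature vector $h_x\in\mathbb R^d$ for each context. Its output is $o=Wh_x$. This is the network of [1] with one-hot inputs and a linear hidden layer. It is also the unconstrained features model [11] of an arbitrarily expressive network. There is no output bias unless we say so.

**Training procedure:** Let $L_{xc}\in(-\infty,\infty]$ be the loss in context $x$ with label $c$. Training minimizes

$$R=\frac1D\sum_{x,c}P(c\mid x)\,L_{xc}.$$

We only consider models with finite risk. The *excess risk* $\mathcal E$ is $R$ minus its infimum over models of the same width.

**Prediction:** The model predicts the label of least loss. This is the top score for squared error and the Z-loss, and the most probable class for a log-likelihood. A context $x$ is *resolved* if $L_{xx}<L_{xc}$ for all $c\ne x$. For $\gamma>0$, it is *$\gamma$-resolved* if all these gaps are at least $\gamma$. The fractions of such contexts are $\mathrm{acc}$ and $\mathrm{acc}_\gamma$.

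A group is *split* if at least two of its contexts are resolved. With no split group, $\mathrm{acc}\le1/m$.

**Loss functions:** A spherical loss has the form $\ell(q,s,o_c)$, where $q=\|o\|^2$ and $s=\sum_c o_c$. A *norm loss* $\ell(q,o_c)$ does not use $s$. We call a norm loss *monotone* if, for every $q$,

$$\ell(q,\cdot)\text{ is strictly decreasing on }[0,\sqrt q\,],\qquad \ell(q,-a)\ge\ell(q,a)\ \text{ for }0\le a\le\sqrt q .$$

Examples are squared error $q-2o_c+1$, the spherical softmax $-\ln(o_c^2/q)$, and every strictly decreasing function of $o_c/\|o\|$, with any convention at $o=0$. We assume neither convexity nor continuity, and $\ell$ may depend on $D,d,m$ and $\nu$.

### 2.2 The easy part: a narrow softmax solves the task

**Proposition 1.** *For the log-softmax loss and $d\ge m$, every model satisfies*

$$\mathrm{acc}_{(\rho-\nu)/2}\ \ge\ 1-\frac{8\,\mathcal E}{(\rho-\nu)^2}.$$

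*Proof.* Choose distinct unit vectors $v_1,\dots,v_k\in\mathbb R^m$. Choose $\theta\in(0,\pi/2)$ below half of every angle between them. Give the classes of group $j$ the unit vertices $y_c$ of a centered regular simplex in $v_j^\perp$, and set

$$w_c=\cos\theta\,v_j+\sin\theta\,y_c,\qquad h_x=t\,v_j+\kappa\,y_x .$$

Choose $\kappa$ so that $x$ outscores the rest of its group by $\ln(\rho/\nu)$. Rows of other groups make an angle larger than $\theta$ with $v_j$. So the softmax tends to $P(\cdot\mid x)$ as $t\to\infty$.

The excess risk of any model is therefore the average Kullback–Leibler divergence between $P(\cdot\mid x)$ and its prediction. Where this divergence is at most $(\rho-\nu)^2/8$, Pinsker's inequality puts each predicted probability within $(\rho-\nu)/4$ of the truth. Class $x$ then leads by $(\rho-\nu)/2$ in probability, and by at least as much in log-probability. Markov's inequality finishes the proof. ∎

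### 2.3 The hard part: ruling out a whole family of losses

A narrow model can also represent the right answer under any monotone norm loss. Take $w_x=h_x$ to be unit vectors on $D$ distinct lines of the plane, and every context is resolved. We must therefore show that the loss *prefers* a wrong model.

For squared error this follows from its classical link with principal components [12]. Other spherical losses have no such closed form. Our approach is to modify an accurate model so that its summary statistics stay exactly the same while its risk decreases.

## 3 A linear lower bound on the width

### 3.1 Normalizing the output weights

Let $W$ have rank $r\ge1$, since nothing is resolved when $W=0$. Write $W=\tilde WT$, where $\tilde W$ has $r$ orthonormal columns and $T$ has full row rank. Replacing $(W,h_x)$ by $(\tilde W,Th_x)$ preserves every output. We call the new model *whitened*. It satisfies

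$$\sum_jA_j=I_r,\qquad q=\|h_x\|^2\ \text{ in context }x. \tag{1}$$

Any model of width $r$ can be padded with zeros to width $d$, so whitening preserves global minimality.

Under a norm loss, (1) is the only link between different groups. We rebuild it with Horn's theorem [13], stated here in terms of vectors.

**Fact (Horn).** *Let $B$ be a real positive semidefinite $r\times r$ matrix. Let $t_1\ge\dots\ge t_n\ge0$, with $n\ge r$, sum to $\operatorname{tr}B$. Suppose that for each $l\le r$, the sum $t_1+\dots+t_l$ is at most the sum of the $l$ largest eigenvalues of $B$. Then there are $y_1,\dots,y_n\in\mathbb R^r$ with $\|y_i\|^2=t_i$ and $\sum_iy_iy_i^T=B$.*

For $B=I_r$, any numbers in $[0,1]$ with sum $r$ qualify.

### 3.2 Closing the angle between two classes

**Lemma 1.** *Suppose that $\|w_i'\|=\|w_i\|$ for $i=1,2$, and that $w_1'^Tw_2'\ge|w_1^Tw_2|$. For every $h$ there is an $h'$ of the same norm with*

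$$w_i'^Th'\ge|w_i^Th|\qquad(i=1,2).$$

*If $w_1'^Tw_2'>|w_1^Tw_2|$ and $h\neq0$, one of these two inequalities can be made strict.*

*Proof.* The case $h=0$ is trivial. If one $w_i$ vanishes, point $h'$ along the other new vector, or anywhere if both vanish.

Otherwise, let $\theta\in[0,\pi/2]$ be the angle between the lines of $w_1$ and $w_2$. Let $\alpha_i\in[0,\pi/2]$ be the angle between the lines of $h$ and $w_i$. The angle $\theta'$ between $w_1'$ and $w_2'$ satisfies

$$\theta'\le\theta\le\alpha_1+\alpha_2,$$

by the triangle inequality for lines. Write $\theta'=\alpha_1'+\alpha_2'$ with $0\le\alpha_i'\le\alpha_i$. Place $h'$ on the arc from $w_1'$ to $w_2'$, at angle $\alpha_i'$ from $w_i'$. If $\theta'<\theta$, then $\alpha_i'<\alpha_i$ for some $i$. ∎

So a monotone norm loss always pulls the two rows of a pair together. It remains to see when (1) can stop it.

### 3.3 Putting it all together: the bound and its effect on the speedup

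**Theorem 1.** *Let $m=2$. For every monotone norm loss, every global minimizer of width $d$ splits at most $d-1$ pairs. In particular,*

$$\mathrm{acc}\le\frac12+\frac{d-1}{D}.$$

*Proof.* Whiten the model. Let $\lambda_j\ge\lambda_j'\ge0$ be the eigenvalues of the $2\times2$ Gram matrix $W_jW_j^T$. By (1), these $D$ numbers lie in $[0,1]$ and sum to $r$. Call a pair *active* if its rows are linearly independent and its two features are not both zero.

*Step 1: every active pair has $\lambda_j=1$.* Suppose that pair $i$ is active and $\lambda_i<1$. Since $\lambda_i'>0$, we can move a small positive amount from $\lambda_i'$ to $\lambda_i$ and keep both in $[0,1]$. Horn's theorem gives vectors $y_j,y_j'$ whose squared norms are the modified list, with

$$\sum_j\left(y_jy_j^T+y_j'y_j'^T\right)=I_r .$$

Fix a pair $j$, with old rows $w_1,w_2$. The Gram matrix of $(y_j,y_j')$ has the same trace as $W_jW_j^T$. Its top eigenvalue is at least $\|y_j\|^2\ge\lambda_j$. Hence $\|w_1\|^2$ lies between its two eigenvalues, and its determinant is at most that of $W_jW_j^T$. For $j=i$ the determinant is strictly smaller.

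We can therefore recombine $(y_j,y_j')$ by a $2\times2$ orthogonal matrix into vectors $(w_1',w_2')$ with the old norms and a nonnegative inner product. This preserves the sum of outer products, and so preserves (1). Comparing determinants gives $w_1'^Tw_2'\ge|w_1^Tw_2|$, strictly for $j=i$.

Use these as the new rows, and replace every feature as in Lemma 1. No $q$ changes. By monotonicity no term of the risk increases, and one term in pair $i$ decreases. This contradicts minimality.

*Step 2: at most $d-1$ pairs are active.* Each active pair has $\lambda_j+\lambda_j'>1$, and the total over all pairs is $r\le d$.

*Step 3: an inactive pair is not split.* If both features vanish, all labels tie. Otherwise the rows are $w_c=\beta_cv$ for a unit vector $v$. Change the signs of the two rows and two features so that all four scores become nonnegative. This preserves (1) and increases none of the four losses, so by minimality it changes none. Thus

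$$L_{xc}=\ell\big(\|h_x\|^2,\ |\beta_c|\,|v^Th_x|\big)$$

within the pair. A class whose $|\beta_c|$ is minimal in the pair cannot win strictly in its own context. ∎

The proof uses only that the four weights in each pair are positive. It therefore also covers arbitrarily small noise and unequal word frequencies.

Section 4 shows that width $D/2+1$ suffices for perfect accuracy. The comparison on pairs is then as follows.

| Loss | Width for perfect accuracy | Operations per example |
|---|---|---|
| Log-softmax, naive update | 2 suffices | $O(D)$ |
| Best monotone norm loss, update of [1] | exactly $D/2+1$ | about $12d^2>3D^2$ |

At that width the speedup factor $D/4d$ is below $1/2$. Even accuracy $\frac12+\alpha$, for $\alpha>0$, requires $d>\alpha D$, which caps the factor at $1/(4\alpha)$.

### 3.4 Extension to larger groups and to stationary points

With larger groups, the exceptions are few, apart from classes whose scores are negligible.

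**Theorem 2.** *Let $m\ge2$ and $0<\delta\le1$. At a global minimizer of a monotone norm loss, at most $1+d\ln(d/\delta)$ split groups contain a class that has $o_c^2\ge\delta\|o\|^2>0$ in some context.*

*Proof.* Whiten, and put $t_j=\operatorname{tr}A_j$. A group containing such a class has $t_j\ge\delta$. Sort the groups with $t_j>0$ in decreasing order, and put $T_j=\sum_{l\ge j}t_l$.

Let $i$ be the first index with $t_i\le T_i/d$, or $\infty$ if there is none. Before $i$, each step multiplies $T_j$ by at most $1-1/d$. Hence $t_j\le de^{-(j-1)/d}$ for $j<i$, and at most $1+d\ln(d/\delta)$ of these groups have $t_j\ge\delta$.

It remains to show that no group $j\ge i$ is split. There are at least $d$ such groups. The $l$ largest eigenvalues of $B=\sum_{j\ge i}A_j$ sum to at least $lT_i/d\ge lt_i$, for each $l\le r$. Horn's theorem thus gives $B=\sum_{j\ge i}y_jy_j^T$ with $\|y_j\|^2=t_j$.

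Point all rows and features of group $j$ along $y_j$, keeping their norms. This preserves (1) and increases no term of the risk, so it changes none. Hence $L_{xc}=\ell(\|h_x\|^2,\|w_c\|\|h_x\|)$ within each such group. Only the context of a strictly longest row can be resolved. ∎

For the spherical softmax, a resolved context has $o_x^2\ge\|o\|^2/D>0$. Its minimizers therefore satisfy $\mathrm{acc}\le 1/m+m(1+d\ln(dD))/D$.

Gradient descent need not reach a global minimizer, so we next consider stationary points. Here the data may be *any* distribution on finitely many contexts and $D$ classes. The groups are the connected components of the graph that joins each context to its possible labels.

Call a group *coherent* if the model treats its members as related, in two senses:

- Each of its contexts gives a positive score to each of that context's possible labels.
- Any two of its rows have a positive inner product after whitening.

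**Theorem 3.** *Let $\ell(q,a)$ be a norm loss with $\partial_q\ell>0$ and $\partial_a\ell<0$ for $a>0$. Suppose it is twice continuously differentiable near the arguments that occur in $R$. At any model where $R$ has zero gradient and a positive semidefinite Hessian, all but at most $d-1$ coherent groups have their rows on a single line.*

In a coherent group that lies on a line, all contexts rank the group's classes in the same order. The proof is in Appendix A. It rotates whole groups against one another to find a direction of negative curvature.

### 3.5 Generalization to every loss with the same bookkeeping

The algorithm of [2] maintains $Q$ and $\bar w$. Call any function $\ell(h,w_c,Q,\bar w)$ a *moment loss*. Since $q=h^TQh$ and $s=\bar w^Th$, every spherical loss is one. Weight decay can be included, and no monotonicity or regularity is required. Features may also be restricted to a fixed set $\mathcal H$. Fixing one coordinate to 1 provides an output bias.

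Given a model, let

$$\psi(w)=\inf_{h\in\mathcal H}\ell(h,w,Q,\bar w),\qquad \Delta=\sup_w\psi(w)-\min_c\psi(w_c).$$

The supremum is over the rows of all $D\times d$ matrices with the same $Q$ and $\bar w$. The number $\Delta$ sets the scale of the loss and is at most the length of its range.

**Theorem 4.** *For every moment loss, every model with finite $\Delta$, and every $\gamma>0$,*

$$\mathrm{acc}_\gamma\ \le\ \frac1m+\frac{d+2}{D}\max\left\{m,\Big(\frac{m\Delta}{\nu\gamma}\Big)^2\right\}+\frac{\mathcal E}{\nu\gamma}.$$

The proof is in Appendix B. The bound is linear in $d$, although the bookkeeping holds about $d^2/2$ numbers. It also runs opposite to Proposition 1: better optimization lowers the ceiling on accuracy.

Fix $m,\nu,\gamma$, and ask that $\mathrm{acc}_\gamma$ exceed $1/m$ by a constant while $\mathcal E\to0$.

- A loss with values in $[0,1]$ needs $d=\Omega(D)$.
- A spherical negative log-likelihood without bias has $\Delta\le\ln D$, because $h=0$ predicts the uniform distribution. It needs $d=\Omega(D/\log^2D)$. This covers the Taylor softmax and the smoothed spherical softmaxes of [1, 3], whether or not their infimum is attained.

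The Z-loss admits an exact statement with no margin. It equals $\phi(z_c)$, where $z$ is $o$ standardized to mean 0 and variance 1, and $\phi$ is convex and strictly decreasing. Put $z=0$ when $o$ is constant.

**Proposition 2.** *Take any such $\phi$, no output bias, and an even width $d<k$. At every global minimizer, all rows within each group are equal.*

*Proof.* Subtract the mean row and whiten, which leaves $z$ unchanged. Then $z_c=\sqrt D\,w_c^Th_x/\|h_x\|$ for $h_x\ne0$. Labels are uniformly distributed, so

$$\mathbb E\,z_c\le D^{-1/2}\sum_c\|w_c\|\le\sqrt d,\qquad R\ge\phi(\mathbb E\,z_c)\ge\phi(\sqrt d).$$

To attain this value, give every row and feature of group $j$ the value

$$\sqrt{2/D}\,\big(\cos(2\pi lj/k),\ \sin(2\pi lj/k)\big)_{l=1}^{d/2}.$$

These rows sum to zero and have $Q=I_d$. So every minimizer has $\mathbb E\,z_c=\sqrt d$. Equality forces all rows to have the same norm, and each row to point along every feature of its group. ∎

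### 3.6 Generalization to any bookkeeping

One might hope to escape by maintaining other statistics, such as higher moments or sums of random features. Let $b$ be a positive integer. Call $S(W)$ an *updatable $b$-bit summary* if:

- it takes at most $2^b$ values;
- when one row $w$ is replaced by $w'$, its new value is a function of its old value, $w$ and $w'$.

**Theorem 5.** *Let the loss be any function $\ell(h,w_c,S(W))$, where $S$ is an updatable $b$-bit summary. At every width, every global minimizer splits at most $b$ groups. Moreover, every model satisfies*

$$\mathrm{acc}_\gamma\le\frac1m+\frac{mb}{D}+\frac{\mathcal E}{\nu\gamma}.$$

The proof combines a pigeonhole exchange in the style of Eisenbrand and Shmonin [14] with the cloning step of Zykov's symmetrization [15].

*Proof.* A *couple* consists of two resolved contexts $x,x'$ in one group. Its $+$ move overwrites $(w_{x'},h_{x'})$ with $(w_x,h_x)$. Its $-$ move does the reverse. Given disjoint couples and a vector $\sigma$ with entries in $\{-1,0,1\}$, let $W_\sigma$ be the matrix after the indicated moves.

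*Moves that keep the summary.* Take $b+1$ disjoint couples $(x_i,x_i')$. Two distinct subsets $I,J$ of them satisfy $S(W_{1_I})=S(W_{1_J})$. The row replacements $w_{x_i}\to w_{x_i'}$, for $i\in I$, turn $W_{1_I}$ back into $W$.

Apply the same replacements to $W_{1_J}$, at position $x_i'$ if $i\in J$ and at position $x_i$ otherwise. The result is $W_\sigma$ with $\sigma=1_J-1_I\ne0$. Updatability gives $S(W_\sigma)=S(W)$.

The replacements that turn $W_\sigma$ into $W$ also turn $W$ into $W_{-\sigma}$, when applied at the other position of each couple. So $S(W_{-\sigma})=S(W)$ too. Each of $\pm\sigma$ is thus a list of replacements that maps the value $S(W)$ to itself. Such lists can be combined freely when they use disjoint couples.

*Their effect on the risk.* Suppose the summary is unchanged, and a group now holds $n_c$ copies of each original $(w_c,h_c)$. Its contribution to $DR$ is

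$$(\rho-\nu)\sum_cn_cL_{cc}+\nu\sum_{x,c}n_xn_cL_{xc}.$$

If disjoint couples of this group are moved with independent uniform signs, the linear terms and cross terms have mean zero. Each moved couple therefore changes the expectation by

$$\nu\,(L_{xx}-L_{xx'}+L_{x'x'}-L_{x'x})<0. \tag{2}$$

If $b+1$ groups are split, take one couple from each, and apply $\sigma$ or $-\sigma$ at random. By (2), the model is not a minimizer.

*The quantitative bound.* Pair up the $\gamma$-resolved contexts in each group, leaving at most one over. Arrange these couples in at most $m/2$ layers, with at most one couple per group in each layer. Within a layer, extract vectors $\sigma$ with disjoint supports until at most $b$ couples remain.

Give every extracted vector an independent uniform sign. Couples of one group then have independent signs. If $u$ couples are moved, (2) gives $D\mathcal E\ge2\nu\gamma u$. The number of $\gamma$-resolved contexts is at most $k+mb+2u$, as claimed. ∎

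**Real-valued statistics:** Let $S=\sum_cf(w_c)$ with $f(w)\in[-1,1]^p$. Suppose the loss is $\Lambda$-Lipschitz in $S\in\mathbb R^p$ for the maximum norm. Round $f$ to multiples of $1/T$, where $T=\lceil4\Lambda D^2/(\nu\gamma)\rceil$. This gives an updatable summary with $b=\lceil p\log_2(2DT+1)\rceil$ bits, and changes each loss by at most $\nu\gamma/(4D)$.

Applying Theorem 5 with margin $\gamma/2$ shows that minimizers of the original loss have $\mathrm{acc}_\gamma\le1/m+(mb+1)/D$. For fixed $m$ and polynomially bounded $\Lambda/(\nu\gamma)$, a constant gain over $1/m$ needs $\Omega(D/\log D)$ statistics.

## 4 Tightness of the bounds

**The width $D/2+1$ is attained.** Take $m=2$, squared error and $d=k+1$. Up to a constant, $DR=\|O-P\|_F^2$, where $O$ is the matrix of outputs. The matrix $P$ has eigenvalue 1 on the $k$-dimensional space of vectors that are constant on pairs, and eigenvalue $\rho-\nu$ on its complement.

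Let $\Pi$ project onto the first space, and let $v=D^{-1/2}(1,-1,\dots,1,-1)^T$. By the Eckart–Young theorem,

$$O=\Pi+(\rho-\nu)\,vv^T$$

is a best approximation of rank $k+1$, and hence a global minimizer. In each context, the correct class scores $\frac12+\frac{\rho-\nu}D$ and its partner scores $\frac12-\frac{\rho-\nu}D$. Every other class scores at most $\frac{\rho-\nu}D$. All $d-1$ pairs are split.

**$b$ bits can split exactly $b$ pairs.** Take $m=d=2$ and $b\le k$. Fix distinct vectors $y_0$ and $y_i,y_i'$ for $1\le i\le b$. Let $S$ record, for each $i\ge1$, the parity of the number of rows equal to $y_i$. When all parities are odd, let the loss be

- $0$ if $h=w_c=y_0$;
- $1$ if $h=w_c\in\{y_i,y_i'\}$ for some $i\ge1$;
- $2$ if $\{h,w_c\}=\{y_i,y_i'\}$ for some $i\ge1$.

In all other cases let it be $3D/\nu$.

A model that pays this last value has risk at least 3, whereas risk at most 2 is achievable. So in a minimizer, each pair uses only $y_0$ or only one set $\{y_i,y_i'\}$. Parity forces a pair with rows $y_i,y_i'$ for each $i$. The cheapest choice has exactly one such pair, with $h_x=w_x$, and uses $y_0$ everywhere else. Every minimizer therefore splits exactly $b$ pairs. This loss is artificial and only serves to show that Theorem 5 is sharp.

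## 5 Conclusion and future work

The exact update of [1] takes time independent of $D$ at a fixed width. We have shown that the width itself may have to grow linearly with $D$, on a task that a softmax solves in the plane. No monotone norm loss avoids this at its global minimizers. Within the setting of Theorem 5, other bookkeeping helps only if its size is also linear in $D$.

These are worst-case results about minimizers, near-minimizers and stationary points. We have not measured the effect on natural text, and we do not analyze training that is stopped early. The theorems do not apply to hierarchical softmax, which depends on class indices, or to negative sampling, which reads other rows.

Two gaps remain. For general spherical losses that use $s$ or a bias, our linear bound requires a margin comparable to $\Delta$. Theorem 3 also leaves open whether groups that are not coherent can support accurate local minima that gradient descent finds.

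# Appendix

## A Detailed proof for stationary points (Theorem 3)

Whiten the model. A perturbation $(\delta\tilde W,\delta\tilde h_x)$ lifts linearly to $(\delta\tilde W\,T,\ T^+\delta\tilde h_x)$, where $T^+$ is a right inverse of $T$. So the conditions on the gradient and Hessian carry over.

**First-order conditions.** Let $P(x,c)$ be the joint distribution. With derivatives evaluated at $(\|h_x\|^2,w_c^Th_x)$, put

$$\lambda_x=2\sum_cP(x,c)\,\partial_q\ell,\qquad \beta_{xc}=-P(x,c)\,\partial_a\ell,\qquad C=\sum_x\lambda_xh_xh_x^T .$$

The gradient vanishes exactly when

$$\lambda_xh_x=\sum_c\beta_{xc}w_c,\qquad Cw_c=\sum_x\beta_{xc}h_x .$$

In a coherent group $j$ we have $\lambda_x>0$, and $\beta_{xc}>0$ whenever $P(x,c)>0$. Eliminating $h_x$ gives

$$W_jC=\Omega_jW_j,\qquad(\Omega_j)_{cc'}=\sum_x\frac{\beta_{xc}\beta_{xc'}}{\lambda_x}, \tag{3}$$

where the sum is over the contexts of the group. The matrix $\Omega_j$ is symmetric, nonnegative and irreducible.

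Let $G_j=W_jW_j^T$. By (3), both $\Omega_jG_j=W_jCW_j^T$ and $A_jC=W_j^T\Omega_jW_j$ are symmetric. Hence $\Omega_j$ commutes with $G_j$, and $A_j$ commutes with $C$.

**The main direction of a group.** All entries of $G_j$ are positive. By the Perron–Frobenius theorem, its top eigenvalue $a_j$ is simple and has a positive unit eigenvector $p_j$. By commutation, $p_j$ is an eigenvector of $\Omega_j$. Being positive, it belongs to the simple top eigenvalue $\mu_j$ of $\Omega_j$.

The unit vector $e_j=W_j^Tp_j/\sqrt{a_j}$ therefore satisfies $A_je_j=a_je_j$ and $Ce_j=\mu_je_j$. Moreover, $a_jI-A_j$ is positive definite on $e_j^\perp$.

Let $J$ be the set of coherent groups with $\operatorname{rank}W_j\ge2$. Let $f$ be a unit eigenvector for the least eigenvalue $\mu_0$ of $C$. For $j\in J$, some eigenvector $p\perp p_j$ of $\Omega_j$ has $W_j^Tp\ne0$. By (3), $W_j^Tp$ is an eigenvector of $C$ with eigenvalue below $\mu_j$. Thus $\mu_0<\mu_j$ and $e_j\perp f$.

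It now suffices to show that the $e_j$, for $j\in J$, are linearly independent. That gives $|J|\le\dim f^\perp\le d-1$.

**A dependence gives negative curvature.** Suppose that $\sum_{j\in J}\kappa_je_j=0$, with some $\kappa_j\ne0$. Let $g_j\in e_j^\perp$ solve $(a_jI-A_j)g_j=f$. Then $g_j^Tf>0$, and commutation gives $Cg_j=\mu_0g_j$.

Define skew-symmetric matrices $K_j=\kappa_j(g_je_j^T-e_jg_j^T)$ for $j\in J$, and $K_j=0$ otherwise. Writing $[X,Y]=XY-YX$, we have for $j\in J$

$$[K_j,A_j]=\kappa_j(fe_j^T+e_jf^T),\qquad [C,K_j]=\kappa_j(\mu_0-\mu_j)(g_je_j^T+e_jg_j^T).$$

In particular, $\sum_j[K_j,A_j]=0$.

Rotate all rows and features of group $j$ by $\exp(tK_j)$. The scores of possible labels do not change, while

$$Q(t)=I+\tfrac{t^2}2Z+O(t^3),\qquad Z=\sum_j[K_j,[K_j,A_j]].$$

So $q$ changes by $\frac{t^2}2h_x^TZh_x+O(t^3)$ in context $x$, and $R(t)=R(0)+\frac{t^2}4\operatorname{tr}(CZ)+O(t^3)$. Finally,

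$$\operatorname{tr}(CZ)=\sum_{j\in J}\operatorname{tr}\big([C,K_j]\,[K_j,A_j]\big)=2\sum_{j\in J}\kappa_j^2(\mu_0-\mu_j)\,g_j^Tf<0 .$$

Since the gradient vanishes, $R''(0)$ is the Hessian form at the velocity of this curve. The Hessian is therefore not positive semidefinite, a contradiction. ∎

## B Detailed proof for moment losses (Theorem 4)

The next lemma is the upper-barrier half of the sparsification argument of Batson, Spielman and Srivastava [16], with a fixed weight $m$.

**Lemma 2.** *Let $g_1,\dots,g_{mn}\in\mathbb R^p$ be nonzero, with $n\ge p$. Put $t=\lfloor(\sqrt n-\sqrt p)^2\rfloor$. There are indices $i_1,\dots,i_t$, possibly repeated, with*

$$m\sum_{l=1}^tg_{i_l}g_{i_l}^T\preceq\sum_{i=1}^{mn}g_ig_i^T .$$

*Proof.* Assume $n>p$, since otherwise $t=0$. Change coordinates on the span of the $g_i$ so that the right side is the identity, in dimension at most $p$.

Put $\varphi=\sqrt{np}$ and $\delta=1/(n-\varphi)$. Starting from $A=0$ and $u=\sqrt{p/n}$, we maintain

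$$A\prec uI,\qquad \Phi(u,A):=\operatorname{tr}(uI-A)^{-1}\le\varphi .$$

Let $X=((u+\delta)I-A)^{-1}$ and $\beta=\Phi(u,A)-\Phi(u+\delta,A)$. Comparing eigenvalues gives $\beta\ge\delta\operatorname{tr}X^2$. Therefore

$$\sum_i\left(\frac{g_i^TX^2g_i}{\beta}+g_i^TXg_i\right)\le\frac1\delta+\varphi=n .$$

So some $g=g_i$ satisfies $1/m-g^TXg\ge g^TX^2g/\beta>0$. It follows that $A+mgg^T\prec(u+\delta)I$. By the Sherman–Morrison formula,

$$\Phi(u+\delta,A+mgg^T)=\Phi(u+\delta,A)+\frac{g^TX^2g}{1/m-g^TXg}\le\Phi(u,A).$$

We may thus add $mgg^T$ to $A$ and $\delta$ to $u$. After $t$ steps, $u=\sqrt{p/n}+t\delta\le1$. ∎

**Counting resolved contexts.** Let $n_j$ be the number of $\gamma$-resolved contexts in group $j$. Put

$$J=\{j:n_j\ge2\},\qquad n=|J|,\qquad N=\sum_{j\in J}(n_j-1),\qquad p=d+2 .$$

Then $n\le N$ and $\mathrm{acc}_\gamma\le1/m+N/D$. If $n<p$, then $N\le mp$ and the theorem holds. Assume $n\ge p$, and let $\Psi$ be the sum of $\psi(w_c)$ over the $mn$ classes of these groups.

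**The present cost of these groups.** Since the columns of $P$ sum to 1, their contribution to $DR$ is

$$\Psi+\sum_{x,c}P(c\mid x)\big(L_{xc}-\psi(w_c)\big).$$

Every term of the sum is nonnegative. Keep only those in which $x\ne c$ are both $\gamma$-resolved, and use $\psi(w_c)\le L_{cc}$. Over these ordered pairs in group $j$,

$$\sum(L_{xc}-L_{cc})=\sum(L_{xc}-L_{xx})\ge\gamma\,n_j(n_j-1)\ge2\gamma(n_j-1).$$

The contribution is therefore at least $\Psi+2\nu\gamma N$.

**Merging them with the same moments.** Put $\psi_0=\min_c\psi(w_c)$. Apply Lemma 2 to the $mn$ vectors

$$g_c=\Big(1,\ w_c,\ \sqrt{\psi(w_c)-\psi_0}\Big)\in\mathbb R^p .$$

Fill each of $t$ groups of $J$ with $m$ copies of one selected row. The number of groups left satisfies $p\le n-t\le2\sqrt{np}$.

Let $Y$ be the leading $(d+1)\times(d+1)$ block of

$$\frac1m\sum_cg_cg_c^T-\sum_{l=1}^tg_{i_l}g_{i_l}^T .$$

It is positive semidefinite, and $Y_{11}=n-t\ge d+1$. So $Y=F^TF$ for a matrix $F$ with $n-t$ rows, whose first column has norm $\sqrt{n-t}$. Multiply $F$ on the left by an orthogonal matrix to make that column all ones. Its rows then have the form $(1,v_l)$.

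Fill each remaining group with $m$ copies of one $v_l$. By construction, $Q$ and $\bar w$ are exactly as before. Groups outside $J$ thus keep their losses.

**The new cost.** A group filled with copies of $w$ can contribute arbitrarily close to $m\psi(w)$, by a suitable choice of features. The last diagonal entry in Lemma 2 gives

$$m\sum_{l=1}^t\big(\psi(w_{i_l})-\psi_0\big)\le\Psi-mn\psi_0 .$$

Also $\psi(v_l)\le\psi_0+\Delta$. The infimum of the new contribution of $J$ is therefore at most $\Psi+2m\Delta\sqrt{np}$.

Comparing the two costs, and using $n\le N$,

$$D\mathcal E\ \ge\ 2\nu\gamma N-2m\Delta\sqrt{Np}\ \ge\ \nu\gamma N-\frac{m^2\Delta^2p}{\nu\gamma}.$$

Hence $N\le p\,(m\Delta/(\nu\gamma))^2+D\mathcal E/(\nu\gamma)$, which proves Theorem 4. ∎
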